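# Two Small Squares Give the Gist: A Short Proof of the Expressiveness of Intersection Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gisty Intersection Signature Trait (GIST) describes a graph by the sizes of the intersections of its hop neighborhoods. Its expressiveness theorem says that GIST is strictly stronger than the shortest-path encoding, and that it separates graphs which resistance distances or random walk probabilities cannot. The original proof uses two graph pairs, a theorem on distance-regular graphs, and four tables of node signatures, and it covers random walks of at most two steps. We give a self-contained proof that can be checked by hand. One pair of graphs, built from two $4\times4$ binary arrays, yields all three separations: symmetry shows that the competing encodings agree, and parity shows that GIST does not. The proof covers walks of every length and any number of refinement rounds, while GIST needs only radius two.

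## 1 Introduction

A Graph Transformer learns about topology through its structural encoding, so it matters which graphs an encoding can tell apart. Common choices are shortest-path distance (SPD), resistance distance (RD) (Zhang et al., 2023), and relative random walk probabilities (RRWP) (Ma et al., 2023). Building on the neighborhood counts of Chamberlain et al. (2023), the paper *Get the GIST of Graphs with Intersection Signature* (Anonymous, n.d.) proposes GIST and compares it with all three in its Theorem 3.3.

That proof separates GIST from SPD with the dodecahedral and Desargues graphs, using a theorem of Zhang et al. (2023). For RD and RRWP it takes a second pair, on 20 nodes, and tabulates the signatures of every node. The random walk table stops at two steps.

Our contributions are the following:

- We replace both pairs by **one pair**, and the tables and the cited theorem by **two short lemmas**.
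- We obtain the RRWP separation for **every walk length**. All three separations persist when the competing encodings are iterated.

## 2 Motivation

**Challenge 1. Matching Features Without Computing Them.** To avoid tables, we need a structural reason for two graphs to have the same resistances and walk probabilities.

**Challenge 2. Leaving a Difference for GIST.** Distance-regular graphs with equal parameters offer such a reason, but their intersection counts agree too.

**Observation 1: Walks and Currents Depend on Pairwise Overlaps.** Join each cell of a binary array to its row, its column and its symbol. A walk or a current passes from one of these *lines* to another through their common cells. In a balanced array, the number of common cells does not depend on how the symbols are arranged.

**Observation 2: Intersections See Subarrays.** Two cells in different rows and columns of a $4\times4$ array leave a complementary $2\times2$ subarray. If they carry the same symbol, the intersection of their 2-hop neighborhoods reveals the parity of that subarray. This parity does depend on the arrangement.

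## 3 GIST and the Two Squares

**Notation:** Graphs are finite, simple and unlabeled, with node set $\mathcal V$ and $n=|\mathcal V|$. The set $\mathcal N_i(u)$ consists of the nodes at distance at most $i$ from $u$, and $\mathcal C_{i,j}(u,v)=\mathcal N_i(u)\cap\mathcal N_j(v)$. The adjacency and degree matrices are $A$ and $D$, and $M=D^{-1}A$. We write $e_u$ for a standard basis vector, $\delta_{uv}$ for the Kronecker delta, and $\{\{\cdot\}\}$ for a multiset.

### 3.1 The Encodings

We use the definitions of Anonymous (n.d.) and omit the injective hash functions. An encoding colors the nodes, and it *distinguishes* two graphs if their multisets of colors differ.

**Definition 3.1 (GIST).** For $1\le i,j\le k$, define $\mathcal I_{i,j}$ and $\mathcal B_i$ by the relations

$$|\mathcal C_{i,j}(u,v)|=\sum_{x=1}^{i}\sum_{y=1}^{j}\mathcal I_{x,y}(u,v),\qquad |\mathcal N_i(u)|=\mathcal B_i(u,v)+\sum_{y=1}^k\mathcal I_{i,y}(u,v).\tag{1}$$

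The vector $S_k(u,v)$ lists all $\mathcal I_{i,j}(u,v)$, $\mathcal B_i(u,v)$ and $\mathcal B_j(v,u)$. GIST($k$) gives $u$ the color $\{\{S_k(u,v):v\in\mathcal V\}\}$.

By (1), $S_k(u,v)$ determines $|\mathcal C_{i,j}(u,v)|$, $|\mathcal N_i(u)|$ and $|\mathcal N_j(v)|$ for all $1\le i,j\le k$.

**Definition 3.2 (Competing encodings).** A pair feature $f$ gives $u$ the color $\{\{f(u,v):v\in\mathcal V\}\}$.

- SPD-WL uses the shortest-path distance $d(u,v)$.
- RD-WL uses the resistance $R(u,v)=\varphi(u)-\varphi(v)$, where the potential $\varphi$ solves $(D-A)\varphi=e_u-e_v$. We need it only for connected graphs.
- RRWP($m$) uses the vector $(M^0_{u,v},\dots,M^{m-1}_{u,v})$.

The *iterated* version starts from a constant coloring $\chi_0$ and sets

$$\chi_{r+1}(u)=\big(\chi_r(u),\{\{(f(u,v),\chi_r(v)):v\in\mathcal V\}\}\big).\tag{2}$$

Its first round is the encoding just defined. Appendix B comments on these conventions.

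### 3.2 The Graph Pair

Both of the following arrays have two zeros and two ones in every row and column:

$$X=\begin{pmatrix}0&0&1&1\\0&0&1&1\\1&1&0&0\\1&1&0&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&0&1&1\\0&1&0&1\\1&0&1&0\\1&1&0&0\end{pmatrix}.$$

**Definition 3.3 (The graphs $G_X$ and $G_Y$).** Each array has ten *lines*, in three *families*: four rows, four columns, and two symbol classes (the cells containing 0, and those containing 1). Its graph has the 16 cells and the 10 lines as nodes, and joins each cell to the three lines containing it.

Both graphs are connected and bipartite. The *kind* of a node is cell, row, column or symbol class. The respective degrees are 3, 4, 4 and 8.

### 3.3 The Expressiveness Theorem

**Theorem 3.4.**

1. *GIST($n-1$) is strictly more expressive than SPD-WL.*
2. *Some pair of graphs is distinguished by GIST($n-1$) but not by RD-WL.*
3. *Some pair of graphs is distinguished by GIST but not by RRWP($m$) for any $m$.*

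*The pair $G_X,G_Y$ gives all three separations, for GIST($k$) with any $k\ge2$, even against the iterated encodings.*

Appendix A contains the complete proof.

## 4 Related Works

**Expressiveness of encodings.** The closest work is Anonymous (n.d.), to which the theorem is due. Rattan & Seppelt (2023), Arvind et al. (2024) and Zhang et al. (2024) show that broad classes of spectral and walk invariants are strictly weaker than Weisfeiler–Leman refinement of node pairs. GIST retains only part of the information in that refinement, so their results do not by themselves give the separations needed here. Black et al. (2024) compare relative positional encodings, and Flora et al. (2026) show that truncating them changes their power.

**Designs and networks.** Our ingredients are classical. The arrays are binary frequency squares (see Britz et al., 2020), and they differ by one interchange in the sense of Ryser (1957). Incidence structures with equal Gram matrices are a standard source of cospectral graphs; see Ihringer & Simoens (2025) for a recent treatment. Our resistance calculation is the star–triangle transformation, whose use on incidence graphs of designs is well known (see Bailey & Cameron, 2011). What we add is the choice of this pair and the parity count by which GIST separates it.

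## 5 Conclusion

The expressiveness theorem for GIST follows from one feature of balanced $4\times4$ arrays. Distances, resistances and walk probabilities depend only on which lines two nodes share, whereas neighborhood intersections also detect a $2\times2$ subarray with odd sum.

## References

Anonymous. Get the GIST of graphs with intersection signature. Manuscript under double-blind review, n.d.

V. Arvind, F. Fuhlbrück, J. Köbler, and O. Verbitsky. On a hierarchy of spectral invariants for graphs. In *STACS*, 2024. arXiv:2310.04391.

R. A. Bailey and P. J. Cameron. Using graphs to find the best block designs. arXiv:1111.3768, 2011.

M. Black, Z. Wan, G. Mishne, A. Nayyeri, and Y. Wang. Comparing graph transformers via positional encodings. In *ICML*, 2024. arXiv:2402.14202.

T. Britz, N. J. Cavenagh, A. Mammoliti, and I. M. Wanless. Mutually orthogonal binary frequency squares. *Electronic Journal of Combinatorics*, 27(3):P3.7, 2020.

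B. P. Chamberlain et al. Graph neural networks for link prediction with subgraph sketching. In *ICLR*, 2023.

J. Flora, M. Black, W.-K. Wong, and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. In *ICML*, 2026. arXiv:2606.13671.

F. Ihringer and R. Simoens. Design switching on graphs. arXiv:2508.11523, 2025.

L. Ma et al. Graph inductive biases in transformers without message passing. In *ICML*, 2023.

G. Rattan and T. Seppelt. Weisfeiler–Leman and graph spectra. In *SODA*, 2023. arXiv:2103.02972.

H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9:371–377, 1957.

B. Zhang, S. Luo, L. Wang, and D. He. Rethinking the expressive power of GNNs via graph biconnectivity. In *ICLR*, 2023. arXiv:2301.09505.

B. Zhang, L. Zhao, and H. Maron. On the expressive power of spectral invariant graph neural networks. In *ICML*, 2024. arXiv:2406.04336.

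# Appendix

## A Proofs

The *lines of* a cell are the three lines containing it, and the only *line of* a line is itself. The *type* of an ordered pair $(u,v)$ records the kinds of $u$ and $v$ and the families in which they share a line.

**Lemma A.1 (Symmetry).** *None of SPD-WL, RD-WL and RRWP($m$) distinguishes $G_X$ from $G_Y$, for any $m$ and after any number of rounds.*

*Proof.* We show that each feature is a function of the type, the same in both graphs, and then count types.

Let $W$ be the $10\times10$ matrix with entries $W_{\ell,\ell'}=|\ell\cap\ell'|$, and let $\Delta$ be its diagonal part. Distinct lines of one family are disjoint, a row meets a column in one cell, and a symbol class meets a row or column in two. Hence $W$ is the same for $X$ and $Y$, and it is invariant under permutations of the lines within families. Let $p_u\in\mathbb R^{10}$ be the uniform distribution on the lines of $u$. Put $\epsilon_u=1$ for cells and $\epsilon_u=0$ for lines.

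*Walks.* After $\epsilon_u$ steps, a walk from $u$ has distribution $p_u$. Two steps from line to line have transition matrix $\Delta^{-1}W/3$. A cell is entered from each of its lines $\ell$ with probability $1/|\ell|$. Therefore

$$M^{\,2s+\epsilon_u+\epsilon_v}_{u,v}=3^{\epsilon_v}\,p_u^\top(\Delta^{-1}W/3)^s\,\Delta^{-\epsilon_v}p_v\qquad(s\ge0).\tag{3}$$

For all other $t\ge1$, bipartiteness gives $M^t_{u,v}=0$. Also $M^0_{u,v}=\delta_{uv}$.

*Resistances.* Let $u\ne v$, let $(D-A)\varphi=e_u-e_v$, and let $x$ be the restriction of $\varphi$ to the lines. The equation at a cell $c$ reads $\varphi(c)=p_c^\top x+(\delta_{cu}-\delta_{cv})/3$. Substituting this into the equations at the lines gives $(\Delta-W/3)x=p_u-p_v$. Thus, with $^+$ denoting the pseudoinverse,

$$R(u,v)=(p_u-p_v)^\top x+\frac{\epsilon_u+\epsilon_v}{3}=(p_u-p_v)^\top(\Delta-W/3)^+(p_u-p_v)+\frac{\epsilon_u+\epsilon_v}{3}.\tag{4}$$

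*Invariance.* Suppose $(u,v)$ and $(u',v')$ have the same type, each pair lying in either graph. A node has at most one line in each family, so some permutation of the lines within families carries $(p_u,p_v)$ to $(p_{u'},p_{v'})$. In particular, $u=v$ exactly when $u'=v'$. The permutation preserves $W$ and $\Delta$, so by (3) and (4) the two pairs have the same walk probabilities and resistance. They also have the same distance, since $d(u,v)=\min\{t:M^t_{u,v}>0\}$.

*Counting.* The multiset of types of $(u,v)$, as $v$ varies, depends only on the kind of $u$:

- Among the lines $v$, exactly the lines of $u$ share a line with $u$.
- If $u$ is a line, exactly $|u|$ of the 16 cells share a line with it.
- If $u$ is a cell, its row contains one other cell with the same symbol and two with the opposite symbol, and so does its column. Of the remaining nine cells, five have the same symbol and four the opposite one.

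By induction in (2), each $\chi_r(u)$ is a function of the kind of $u$, the same in both graphs. The graphs have equally many nodes of each kind. ∎

**Lemma A.2 (Parity).** *GIST($k$) distinguishes $G_X$ from $G_Y$ for every $k\ge2$.*

*Proof.* Consider pairs of cells $u,v$ that share exactly one line. The vector $S_k(u,v)$ identifies such pairs by $|\mathcal N_1(u)|=|\mathcal N_1(v)|=4$ and $|\mathcal C_{1,1}(u,v)|=1$. It also determines $|\mathcal C_{2,2}(u,v)|$.

Let $F(u)$ be the set of cells sharing no line with $u$. These are the cells of the opposite symbol outside its row and column, so $|F(u)|=8-2-2=4$. The set $\mathcal C_{2,2}(u,v)$ consists of the shared line and the cells outside $F(u)\cup F(v)$. Hence

$$|\mathcal C_{2,2}(u,v)|=1+16-|F(u)\cup F(v)|=9+|F(u)\cap F(v)|.$$

If $u$ and $v$ have different symbols, then $F(u)\cap F(v)$ is empty. Otherwise they lie in different rows and columns. Deleting these leaves a $2\times2$ subarray, and $F(u)\cap F(v)$ consists of its cells of the opposite symbol.

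We have $X_{ij}\equiv a_i+a_j\pmod 2$ with $a=(0,0,1,1)$. So every $2\times2$ subarray of $X$ contains each symbol an even number of times, and $|\mathcal C_{2,2}(u,v)|$ is odd for all our pairs in $G_X$.

In $Y$, the cells $u=(1,1)$ and $v=(2,3)$ both contain 0. They leave the subarray $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, so $|\mathcal C_{2,2}(u,v)|=10$. This vector $S_k(u,v)$ therefore occurs nowhere in $G_X$. ∎

**Theorem A.3 (Theorem 3.4, restated).** *(1) GIST($n-1$) distinguishes every pair of $n$-node graphs that SPD-WL distinguishes. For every $k\ge2$, GIST($k$) also distinguishes $G_X$ from $G_Y$, while iterated SPD-WL does not. (2) Iterated RD-WL does not distinguish this pair. (3) Neither does iterated RRWP($m$), for any $m$.*

*Proof.* **Item 1.** By (1), any vector in the GIST($n-1$) color of $u$ determines $|\mathcal N_i(u)|$ for $1\le i\le n-1$, and $|\mathcal N_0(u)|=1$. There are $|\mathcal N_i(u)|-|\mathcal N_{i-1}(u)|$ nodes at distance $i$ from $u$, and $n-|\mathcal N_{n-1}(u)|$ unreachable nodes. So the GIST color of a node determines its SPD-WL color. Lemmas A.1 and A.2 give strictness, with $n-1=25$.

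**Items 2 and 3.** These are the remaining cases of Lemma A.1. ∎

## B Remarks on the Definitions

The proof above does not use this section.

**Exact distances.** Definition 3.1 follows the formulas of Anonymous (n.d.). The accompanying prose describes $\mathcal I_{i,j}$ as counting nodes at distances exactly $i$ from $u$ and $j$ from $v$, and $\mathcal B_i$ as counting those at distance exactly $i$ from $u$ and more than $k$ from $v$. The theorem also holds under this reading.

Indeed, $\rho_i(u,v)=\mathcal B_i(u,v)+\sum_j\mathcal I_{i,j}(u,v)$ then counts the nodes other than $v$ at distance $i$ from $u$. Its maximum over $v$, attained at $v=u$, counts all nodes at that distance, which gives the containment in Item 1. The pairs in Lemma A.2 are those with $\mathcal I_{1,1}=1$ and $\rho_1(u,v)=\rho_1(v,u)=3$. For them, removing $u$, $v$ and the shared line gives $\mathcal I_{2,2}=|\mathcal C_{2,2}|-3$, so parity again separates the graphs.

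**One round in Item 1.** The containment concerns SPD-WL as Anonymous (n.d.) defines it, with one round. It is false for the iterated test of Zhang et al. (2023).

To see this, take as base graphs the path $P_{11}$ and the disjoint union $P_6\sqcup C_5$, and add to each an apex adjacent to all nodes. For base nodes, $S_k(u,v)$ depends only on the two degrees and on whether their base distance is $0$, $1$, $2$ or larger. So the GIST color of a base node depends only on whether its base distance to the nearest path end is $0$, $1$, $2$ or larger. These classes have sizes $2,2,2,5$ in both graphs, and the apex colors agree, so GIST does not distinguish the graphs. Iterated SPD-WL recognizes the apex and the path ends by their degrees, and then the base distance to the nearest end. The value 3 occurs only in the first graph.
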